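# Unlabeled Data Can Slow Covariance-Calibrated Prediction-Powered Inference: Sharp Worst-Case Rates in Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance-calibrated prediction-powered inference (CC-PPI) combines $n$ labeled and $N$ unlabeled observations through a generalized method of moments (GMM) criterion. It is first-order efficient for each fixed, regular predictor. We show that even its rate of convergence is not uniform over predictors. In a correctly specified linear model with fixed dimension, continuous random covariates and finite fourth moments, the worst-case error in probability has exact order $\sqrt N/n$ when $N/n\to\infty$. If the prediction score has $q$th moment at most one, $2\le q<\infty$, the exact order is $\min\{\sqrt N/n,\;n^{1/q-1/2}\}$. For $q=2$ and $N\ge n^2$, CC-PPI is not uniformly consistent, although least squares and all bounded scalar corrections are uniformly root-$n$ consistent. These rates hold for every calibration strength and fixed spectral cap, provided the covariance ridge is at most $1/n$. We also prove lower bounds for logistic regression with unbounded covariates, for uncapped calibration in mean estimation, and for continuously updated weights. Finally, for linear projections with nondegenerate noise, a one-sided calibration is root-$n$ consistent uniformly over all predictors and all $N\ge n$. It agrees with CC-PPI to first order for each fixed predictor with a square-integrable score.

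## 1 Introduction

An analyst who imputes outcomes with a black-box model rarely knows where that model fails. Prediction-powered inference (PPI) therefore corrects the predictions with a labeled sample (Angelopoulos et al., 2023a). Its refinements estimate how much weight the predictions deserve, and are asymptotically no worse than supervised estimation (Angelopoulos et al., 2023b; Ji et al., 2025; Byun et al., 2025). Such guarantees are pointwise in the predictor. They leave open how much harm an unfavorable predictor can do at given sample sizes.

Chen, Bai and Zhu (2026) minimize a complete GMM criterion built from the supervised score and an auxiliary prediction moment. The auxiliary moment has a random derivative of order $n^{-1/2}$, which the complete criterion retains. Their estimator, CC-PPI, then adjusts the weight using the unlabeled prediction scores, subject to a spectral cap. They prove first-order efficiency, allowing $n/N\to0$. In structured fixed designs with nearly exact predictors, they also prove that full GMM improves on bounded scalar corrections and that calibration improves on full GMM. They leave the risk under broader designs for further work.

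We show that the retained derivative limits how far these results can extend. Suppose the predictor is exact except on an event of probability about $1/n$. The labeled sample can miss that event while a larger unlabeled sample sees it many times. The estimated variance of the auxiliary moment is then much too small, and GMM moves the parameter to fit that moment. Because the derivative has order $n^{-1/2}$, the parameter moves by $\sqrt n$ times the discrepancy.

The closest negative results concern variances at the root-$n$ scale. Mani et al. (2025) compute the finite-sample variance of PPI++ for a mean and show that uninformative predictions inflate it by a factor $1+O(1/n)$. Zhang et al. (2026) show that a nonlinear predictor close to the regression function can inflate the variance of PPI. In the GMM literature, Altonji and Segal (1996) and Newey and Smith (2004) study the small-sample bias caused by estimated weights and Jacobians. Here those same two ingredients change the rate of convergence.

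Several classical ideas enter the proofs. Hiding a large value on an event that the sample misses goes back to Bahadur and Savage (1956). Leeb and Pötscher (2008) contrast pointwise optimality with unbounded worst-case risk for sparse estimators. Our upper bounds use the permutation form of Hotelling's statistic (Wald and Wolfowitz, 1944) and a vector analogue of the empirical Bernstein inequality (Maurer and Pontil, 2009). The repair we propose reuses the covariance difference of Chen, Bai and Zhu. It is also related to the pooled prediction-score covariance used in PPI++.

We prove matching upper and lower bounds for CC-PPI in correctly specified linear regression with continuous random covariates and a ridge of at most $1/n$. The bounds cover every moment class of predictors of order $q\ge2$, and the lower bound holds even if an oracle chooses the capped calibration. We then show that bounded predictions, removal of the cap and continuous updating can each leave the rate slower than root-$n$. For linear projections, a one-sided calibration restores that rate over all predictors.

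Section 2 defines the estimators. Sections 3 and 4 give the sharp rate and the further lower bounds, and Section 5 treats the repair. All proofs are in the Supplementary Material.

## 2 Covariance-Calibrated Prediction-Powered Inference

### 2.1 Data and moments

Each unit has features $Z$, which include the regressors $X\in\mathbb R^d$. We observe $n$ iid copies of $(Z,Y)$ and, independently, $N\ge n$ iid copies of $Z$. Write $P_L,P_U$ for the two empirical averages and $\operatorname{Cov}_L,\operatorname{Cov}_U$ for the centered empirical covariances, with divisors $n$ and $N$. Put $\rho=n/N$. For a predictor $f$, define

$$
\psi(\theta)=X\{b(X^\top\theta)-Y\},\qquad h(\theta)=X\{b(X^\top\theta)-f(Z)\},
$$

$$
m_1(\theta)=P_L\psi(\theta),\qquad m_2(\theta)=(P_U-P_L)h(\theta),\qquad \widehat g=(m_1^\top,m_2^\top)^\top .
$$

The function $b$ is the identity, except in the logistic model of Section 4.1, where $b=\operatorname{expit}$. The supervised pilot $t$ solves $m_1(t)=0$. The Jacobians of $m_1$ and $m_2$ are

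$$
A(\theta)=P_L\,b'(X^\top\theta)XX^\top,\qquad B(\theta)=(P_U-P_L)\,b'(X^\top\theta)XX^\top .
$$

In linear regression they are constant, and we write $A$ and $B$.

The dimension and the law of $(Z,Y)$ are fixed as $n\to\infty$, while $N$ and $f$ may depend on $n$. We use the following conditions.

- **(C1)** $E\|X\|^4+EY^4<\infty$, $\Sigma=E(XX^\top)\succ0$ and $V_0=E\{XX^\top\operatorname{Var}(Y\mid Z)\}\succ0$. The target is the projection $\beta=\Sigma^{-1}E(XY)$.
- **(C2)** $E(Y\mid Z)=X^\top\beta$.
- **(C3)** Either $X$ has a Lebesgue density, or $d\ge2$, the first coordinate is an intercept, and the remaining coordinates have a Lebesgue density.

### 2.2 The calibrated criteria

At the pilot, let $C_L=\operatorname{Cov}_L\{h(t)\}$, $C_U=\operatorname{Cov}_U\{h(t)\}$ and

$$
V=\operatorname{Cov}_L\{\psi(t)\}+\eta I,\qquad R=\operatorname{Cov}_L\{\psi(t),h(t)\},\qquad D=C_L+\rho C_U+\eta I .
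$$

Throughout, the ridge satisfies $0<\eta\le1/n$. This includes the value $\eta=n^{-2}$ used by Chen, Bai and Zhu. For a symmetric matrix $K$, set

$$
\mathsf S_K=\begin{pmatrix}V+K&-R-K\\-R^\top-K&D+K\end{pmatrix},\qquad Q_K(\theta)=\widehat g(\theta)^\top\mathsf S_K^{-1}\widehat g(\theta). \tag{2.1}
$$

When $\mathsf S_K\succ0$, let $\widehat\theta_K$ minimize $Q_K$ over $\mathbb R^d$. Uncalibrated GMM is $\widehat\theta_0$, with covariance $\mathsf S=\mathsf S_0$. The matrices (2.1) are the *channel-preserving* calibrations of Chen, Bai and Zhu (2026, Proposition S1.1). They leave unchanged the estimated covariance of $m_1+m_2$ and its cross covariance with $m_2$.

For a fixed $\Lambda\ge1$, define the capped class

$$
\mathcal K_\Lambda=\{K=K^\top:\ \Lambda^{-1}\mathsf S\preceq\mathsf S_K\preceq\Lambda\mathsf S\}.
$$

CC-PPI starts from $K=C_U-C_L$, clips the eigenvalues of $\mathsf S^{-1/2}(\mathsf S_K-\mathsf S)\mathsf S^{-1/2}$ to $[-\kappa,\kappa]$, and multiplies the clipped update by a strength $\lambda\in[0,1]$. Clipping retains the form (2.1) (Chen, Bai and Zhu, 2026, Section S1). For every $\kappa<1$, the whole strength path therefore lies in $\mathcal K_\Lambda$ with $\Lambda=1/(1-\kappa)$. The default fit $\widehat\theta_{\rm CC}$ has $\kappa=\lambda=1/2$.

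A scalar formula shows where the difficulty lies. In linear regression with $d=1$ and $R=0$,

$$
\widehat\theta_0-t=-\frac{VB}{A^2D+VB^2}\,m_2(t).
$$

If $D$ has order one, the multiplier of $m_2(t)$ has order $n^{-1/2}$. If $D$ has order $1/n$, the multiplier has order $n^{1/2}$. Prediction errors seen only in the unlabeled sample enter $m_2(t)$ in full, but they enter $D$ with the factor $\rho$.

### 2.3 One-sided calibration

Let $[\,\cdot\,]_+$ replace the negative eigenvalues of a symmetric matrix by zero. Define

$$
D_+=D+D^{1/2}\big[D^{-1/2}(C_U-C_L)D^{-1/2}\big]_+D^{1/2},\qquad
\mathsf S_+=\begin{pmatrix}V&-R\\-R^\top&D_+\end{pmatrix}. \tag{2.2}
$$

The one-sided fit $\widehat\theta_+$ minimizes $Q_+=\widehat g^\top\mathsf S_+^{-1}\widehat g$. This update changes only the auxiliary block and can only enlarge it. Since $\mathsf S_+\succeq\mathsf S\succ0$, it needs neither a cap nor a strength parameter.

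## 3 Worst-Case Error in Linear Regression

### 3.1 The sharp rate

We measure prediction error through the score $h(\beta)=X\{X^\top\beta-f(Z)\}$. For $2\le q\le\infty$ and $0<\delta<\infty$, let

$$
\mathcal F_q(\delta)=\big\{f:\ (E\|h(\beta)\|^q)^{1/q}\le\delta\big\},
$$

with the essential supremum when $q=\infty$. Let $\mathcal F_q(\infty)$ contain all measurable predictors. An estimator is *uniformly root-$n$ consistent* on $\mathcal F_q(\delta_n)$ if its error is $O_p(n^{-1/2})$ along every sequence $f_n\in\mathcal F_q(\delta_n)$.

**Theorem 3.1 (Sharp worst-case rate).** *Assume (C1)–(C3). Fix $\Lambda\ge1$ and $q\in[2,\infty]$. For any sequences $N\ge n$ and $\delta_n\in(0,\infty]$, put*

$$
L_n=\min\big\{\sqrt{N/n},\ \delta_n n^{1/q}\big\}.
$$

*(a) Along every sequence $f_n\in\mathcal F_q(\delta_n)$,*

$$
\sup_{K\in\mathcal K_\Lambda}\|\widehat\theta_K-\beta\|=O_p\Big(\frac{1+L_n}{\sqrt n}\Big).
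$$

*(b) If $L_n\to\infty$, then for every $\varepsilon>0$ there are $c>0$ and predictors $f_n\in\mathcal F_q(\delta_n)$ such that*

$$
\liminf_{n\to\infty}P\Big\{\inf_{K\in\mathcal K_\Lambda}\|\widehat\theta_K-\beta\|\ge\frac{cL_n}{\sqrt n}\Big\}\ge1-\varepsilon .
$$

*Each $f_n$ equals $X^\top\beta$ outside a set of probability at most $1/n$.*

*In particular, CC-PPI and uncalibrated GMM are uniformly root-$n$ consistent on $\mathcal F_q(\delta_n)$ if and only if $L_n$ is bounded.*

Over all predictors, the rate is $\sqrt N/n$ whenever $N/n\to\infty$. The worst-case mean squared error is then at least of order $N/n^2$, which exceeds the supervised order by a factor $N/n$. The infimum in (b) is inside the probability, so the bound also applies when $K$ is chosen using the data and the true parameter.

Every adverse predictor has a positive definite population moment covariance, as the efficiency theorem of Chen, Bai and Zhu (2026, Theorem 3.1) requires. There is no contradiction, because that theorem holds the predictor fixed. The failure also persists for accurate predictors: if $q<\infty$ and $N/n\to\infty$, part (b) applies to any $\delta_n\to0$ with $\delta_nn^{1/q}\to\infty$.

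Part (a) has a favorable consequence. When $N/n$ is bounded, CC-PPI is uniformly root-$n$ consistent over all predictors, with no moment or nondegeneracy condition on them. The proof of (a) does not use (C2).

### 3.2 Comparison with bounded scalar correction

For $\ell\in[0,1]$, let $\widehat\theta^P_\ell$ solve $m_1+\ell m_2=0$. This family contains least squares, PPI, and PPI++ with its coefficient restricted to $[0,1]$. Chen, Bai and Zhu (2026, Theorem 3.2) show that full GMM has smaller risk than the whole family for structured fixed designs, low noise and nearly exact linear predictors. The ordering reverses over moment classes.

**Corollary 3.2 (Bounded scalar correction versus full GMM).** *Assume (C1)–(C3), $2\le q<\infty$ and $N/n\to\infty$. Along every sequence $f_n\in\mathcal F_q(1)$,*

$$
\sup_{0\le\ell\le1}\|\widehat\theta^P_\ell-\beta\|=O_p(n^{-1/2}).
$$

*On the same class, the worst-case errors of $\widehat\theta_0$ and $\widehat\theta_{\rm CC}$ have exact order $\min\{\sqrt N/n,\ n^{1/q-1/2}\}$, in the sense of Theorem 3.1. If $q=2$ and $N\ge n^2$, neither fit is uniformly consistent.*

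No bound on a finite moment of the prediction score is therefore enough to recover the root-$n$ rate. Along the adverse sequence, the scalar roots differ from least squares by $O_p(L_n/n)$, while the complete fits differ from it by order $L_n/\sqrt n$.

Sample sizes with $N\ge n^2$ do occur. In the applications of Chen, Bai and Zhu, they include California Housing with $n\le100$ and ACS Income with $n\le200$. We do not claim that the predictors used there have the adverse form.

## 4 Further Lower Bounds

### 4.1 Logistic regression

Predicted probabilities are bounded, but the prediction score also contains the covariate. A bounded error in the covariate tail has the same effect as a large error.

**Theorem 4.1 (Logistic lower bound).** *Let $Y$ be binary with $P(Y=1\mid Z)=\operatorname{expit}(X^\top\beta)$. Assume (C3), $E\|X\|^6<\infty$, that $X$ is unbounded, and that $N/n\to\infty$. Choose $x_n$ with $P(\|X\|\ge x_n)=1/n$, and put $L_n=\min\{\sqrt{N/n},\,x_n/2\}$. For every $\Lambda\ge1$ and $\varepsilon>0$, there are $c>0$ and predictors $f_n$ with values in $[0,1]$ for which the following holds with probability at least $1-\varepsilon-o(1)$. The pilot exists, and no $Q_K$ with $K\in\mathcal K_\Lambda$ has a stationary point within distance $cL_n/\sqrt n$ of $\beta$.*

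For Gaussian covariates, the squared error exceeds the order $1/n$ by a factor of at least order $\min\{N/n,\log n\}$. The theorem concerns all stationary points, so choosing a different local minimizer does not help.

### 4.2 Removing the spectral cap

The cap prevents CC-PPI from applying the full difference $C_U-C_L$, which does detect the rare errors. Channel preservation is a second obstacle, and it remains when the cap is removed.

**Proposition 4.2 (Uncapped calibration).** *Consider mean estimation with $X\equiv1$ and $Z$ uniform on $[0,1]$. Let $r(Z)=1$ for $Z\le1/2$ and $r(Z)=-1$ otherwise. Let $Y=r(Z)+\epsilon$ with independent $\epsilon\sim N(0,1)$, so that $\beta=0$. Fix $\tau\in(0,1)$ and take*

$$
f_n(Z)=\tfrac14 r(Z)+\tfrac14\sqrt{N/\tau}\;\mathbf 1\{Z\le\tau/n\}.
$$

*If $N/n\to\infty$, then*

$$
\liminf_{n\to\infty}P\Big\{\inf_{K:\,\mathsf S_K\succ0}|\widehat\theta_K-\beta|\ge\frac{\sqrt{\tau N}}{5n}\Big\}\ge1-\tau .
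$$

On the event in the proof, every channel-preserving fit gives the auxiliary moment a coefficient larger than one. None of them can fall back on the labeled mean.

### 4.3 Continuous updating

A standard response to poor two-step weights is to recompute the covariance at each parameter value (Hansen et al., 1996). Let $\mathsf S(\theta)$ denote $\mathsf S$ with all scores evaluated at $\theta$, and let $Q_{\rm cu}(\theta)=\widehat g(\theta)^\top\mathsf S(\theta)^{-1}\widehat g(\theta)$.

**Proposition 4.3 (Continuously updated weights).** *Assume (C1)–(C3), and suppose $L_n'=\min\{N/n,\ \delta_nn^{1/q},\ n\}\to\infty$. For every $\varepsilon>0$, there are $c>0$ and $f_n\in\mathcal F_q(\delta_n)$ such that, with probability at least $1-\varepsilon-o(1)$, $Q_{\rm cu}$ has no global minimizer within distance $c\sqrt{L_n'/n}$ of $\beta$.*

On $\mathcal F_2(1)$ with $N\ge n^{3/2}$, the worst-case error is therefore at least of order $n^{-1/4}$.

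## 5 Uniform Accuracy of One-Sided Calibration

Write $\|v\|_\Sigma^2=v^\top\Sigma v$. Parts (a) and (c) below allow a nonlinear response mean, heteroskedastic errors, discrete covariates and mean estimation.

**Theorem 5.1 (Uniform rate and first-order equivalence).** *Assume (C1), and let $N\ge n$ be arbitrary.*

*(a) Along every sequence of measurable predictors, $\widehat\theta_+-\beta=O_p(n^{-1/2})$.*

*(b) Suppose $Y=X^\top\beta+\epsilon$, where $\epsilon\sim N(0,\sigma^2)$ is independent of $Z$. Then, for every $C<\infty$,*

$$
\limsup_{n\to\infty}\ \sup_{N\ge n}\ \sup_f\ E\min\big\{n\|\widehat\theta_+-\beta\|_\Sigma^2,\ C\big\}\le\tfrac94\,d\sigma^2 .
$$

*(c) Suppose $f_n=\sum_{j=1}^k\alpha_{nj}f^{(j)}$, with bounded coefficients and fixed functions satisfying $E\|Xf^{(j)}(Z)\|^2<\infty$. Then*

$$
\widehat\theta_+-\widehat\theta_0=o_p(n^{-1/2}),\qquad \widehat\theta_+-\widehat\theta_{\rm CC}=o_p(n^{-1/2}).
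$$

For least squares, the limiting risk in (b) tends to $d\sigma^2$ as $C\to\infty$. Thus the worst-case factor falls from order $N/n$ to at most $9/4$, in every fixed dimension.

Part (c) with $k=1$ shows that one-sided calibration retains the efficiency of CC-PPI. It also covers all linear predictors $X^\top\alpha_n$ with bounded $\alpha_n$, including those that approach the regression function. Any improvement in the limiting distribution that CC-PPI achieves near exact linear prediction is therefore retained.

Both departures from CC-PPI in (2.2) are needed. Proposition 4.2 rules out removing only the cap. Proposition S2.1 shows that the lower bound of Theorem 3.1 also holds for a capped update of the auxiliary block alone.

## 6 Discussion

When unlabeled observations greatly outnumber labeled ones, the GMM covariance gives little weight to the only sample that contains the rare prediction errors. In the linear model studied here, the resulting worst-case rate is the same for every capped calibration. Letting the unlabeled covariance enlarge the auxiliary block without limit removes this loss and has no first-order cost for a fixed square-integrable predictor score.

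Our upper bounds concern error in probability or truncated risk, in fixed dimension. The logistic and continuously updated results are lower bounds only, and we do not claim that $9/4$ is the best constant. We have not treated ridges larger than $1/n$, uniform guarantees for logistic fits, or confidence intervals.

# Supplementary Material

Section S1 collects preliminary bounds. Sections S2 and S3 prove the lower and upper bounds. Matrix norms are operator norms unless marked otherwise.

We use two elementary facts. If $\Gamma\succ0$ and $aa^\top\preceq c\Gamma$, then $a^\top\Gamma^{-1}a\le c$. If $\mathsf S'\succ0$ has diagonal blocks $\mathsf S'_{11}$ and $\mathsf S'_{22}$, then

$$
\widehat g^\top(\mathsf S')^{-1}\widehat g\ \ge\ m_j^\top(\mathsf S'_{jj})^{-1}m_j,\qquad j=1,2. \tag{S0}
$$

Under (C1), the law of large numbers and the central limit theorem give $t-\beta=O_p(n^{-1/2})$ and $V\to_pV_*=\operatorname{Cov}\{\psi(\beta)\}\succ0$. In the logistic model of Theorem 4.1, the Fisher information is finite and positive definite. The maximum likelihood pilot then exists with probability tending to one and is root-$n$ consistent (Fahrmeir and Kaufmann, 1985), so the same two conclusions hold.

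## S1 Preliminary bounds

### S1.1 Self-normalized differences of means

In this subsection, $\xi$ is a random vector in $\mathbb R^k$, observed iid in both samples, whose law may depend on $n$. Put $\Delta=(P_U-P_L)\xi$ and $M=n+N$.

**Lemma S1.1 (Normalization by both samples).** *There is a statistic $T\ge0$, a function of the observed vectors $\xi$, such that $ET\le kM/(M-1)$ and*

$$
n(1-T/M)\,\Delta\Delta^\top\preceq T\,\{\rho\operatorname{Cov}_L(\xi)+\operatorname{Cov}_U(\xi)\}. \tag{S1.1}
$$

*In particular, $T=O_p(1)$ and $T/M=o_p(1)$, with no moment assumption on $\xi$.*

*Proof.* The empirical covariance of all $M$ vectors is

$$
C=\frac NM\{\rho\operatorname{Cov}_L(\xi)+\operatorname{Cov}_U(\xi)\}+\frac{nN}{M^2}\Delta\Delta^\top .
$$

Let $T=(nN/M)\Delta^\top C^\dagger\Delta$, where $C^\dagger$ is the pseudoinverse. A uniformly random permutation of the $M$ vectors preserves their joint law and leaves $C$ unchanged. Over this permutation, the formula for sampling without replacement shows that $\Delta$ has mean zero and covariance $M^2C/\{nN(M-1)\}$. Hence $ET=E\{\operatorname{rank}(C)\}M/(M-1)$.

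Since $\Delta$ lies in the range of $C$, Cauchy–Schwarz gives $\Delta\Delta^\top\preceq\{MT/(nN)\}C$. Substituting the formula for $C$ and rearranging proves (S1.1). ∎

**Lemma S1.2 (Normalization by the labeled sample).** *Suppose $(E\|\xi\|^q)^{1/q}\le\delta$, where $2\le q\le\infty$ and $0<\delta<\infty$. Put $s=\delta n^{1/q}$. Then, uniformly over such laws, over $\delta$ and over $N\ge n$,*

$$
n\Delta^\top\{\operatorname{Cov}_L(\xi)+I/n\}^{-1}\Delta=O_p(1+s^2).
$$

*Proof.* Fix $a\ge1$ and let $\xi'=\xi\mathbf 1\{\|\xi\|\le as\}$. The moment bound gives

$$
P(\xi\ne\xi'\text{ for some labeled unit})\le a^{-2},\qquad E\|\xi-\xi'\|\le s/n .
$$

Both quantities are zero when $q=\infty$. Set

$$
\Gamma=\operatorname{Cov}(\xi')+(a^4s^2/n)I,\qquad \zeta=\Gamma^{-1/2}(\xi'-E\xi').
$$

Then $E\|\zeta\|^2\le k$ and $\|\zeta\|^2\le4n/a^2$. It follows that

$$
E\|P_L\zeta\zeta^\top-E\zeta\zeta^\top\|_F^2\le\frac{E\|\zeta\|^4}{n}\le\frac{4k}{a^2},\qquad E\|P_L\zeta\|^2\le\frac kn .
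$$

By Markov's inequality, outside an event of probability at most $(64k+1)/a^2+4k/n$, no labeled vector is truncated and $\|\operatorname{Cov}_L(\zeta)-\operatorname{Cov}(\zeta)\|\le1/2$. In that case $\operatorname{Cov}_L(\xi)+(a^4s^2/n)I\succeq\Gamma/2$, and so

$$
n\Delta^\top\{\operatorname{Cov}_L(\xi)+I/n\}^{-1}\Delta\le2(1+a^4s^2)\,n\|\Gamma^{-1/2}\Delta\|^2 .
$$

In the same case,

$$
\sqrt n\,\Gamma^{-1/2}\Delta=\sqrt n(P_U-P_L)\zeta+\sqrt n\,\Gamma^{-1/2}P_U(\xi-\xi').
$$

The first term has mean squared norm at most $2k$. The second has mean norm at most $\{n/(a^2s)\}(s/n)\le1$. Markov's inequality and a large choice of $a$ complete the proof. ∎

### S1.2 The auxiliary Jacobian

**Lemma S1.3 (Size of the auxiliary Jacobian).** *Assume (C3) and $E\|X\|^4<\infty$. For either choice of $b$ and any $N\ge n$, the matrix $B(\beta)$ is invertible with probability tending to one, and*

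$$
\|B(\beta)\|=O_p(n^{-1/2}),\qquad \|B(\beta)^{-1}\|=O_p(n^{1/2}).
$$

*Proof.* It suffices to consider subsequences along which $\rho\to\rho_0\in[0,1]$. Along them, $\sqrt nB(\beta)\Rightarrow\sqrt{1+\rho_0}\,G$, where $G$ is a centered Gaussian symmetric matrix with the covariance of $b'(X^\top\beta)XX^\top$. We show that $G$ is almost surely invertible.

Let $\mathcal N$ be the space of symmetric matrices $H$ for which $b'(X^\top\beta)X^\top HX$ is almost surely constant. The matrix $G$ has a density on the orthogonal complement $\mathcal N^\perp$ for the trace inner product. If the constant associated with $H$ is zero, then $X^\top HX=0$ almost surely, and (C3) forces $H=0$. Thus $\dim\mathcal N\le1$.

If $d=1$, then $b'(x\beta)x^2$ is analytic and nonconstant, so $\mathcal N=\{0\}$. If $d\ge2$, choose an orthonormal basis in which the elements of $\mathcal N$ are diagonal. In that basis, $\mathbf 1\mathbf 1^\top-I$ is invertible and has zero diagonal, so it belongs to $\mathcal N^\perp$. In both cases the determinant is a nonzero polynomial on $\mathcal N^\perp$. Hence $\det G\ne0$ almost surely. ∎

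### S1.3 Cross covariance and changes of weight

**Lemma S1.4 (Cross covariance).** *Assume (C1), and let $\gamma_n=\|V^{-1/2}RD^{-1/2}\|$. There is a constant $\gamma<1$, depending only on the law of $(Z,Y)$, such that $\gamma_n\le\gamma+o_p(1)$ along every sequence of predictors. Under (C2), one can take $\gamma=0$. For every $D'\succeq D$,*

$$
(1-\gamma_n)\operatorname{diag}(V,D')\preceq\begin{pmatrix}V&-R\\-R^\top&D'\end{pmatrix}\preceq(1+\gamma_n)\operatorname{diag}(V,D'). \tag{S1.2}
$$

*Proof.* Let $e=Y-E(Y\mid Z)$, $\mu=E(Y\mid Z)-X^\top\beta$ and $V_1=E(XX^\top\mu^2)$. Then $V_*=V_0+V_1$ and

$$
\psi(t)=XX^\top(t-\beta)-X\mu-Xe .
$$

Let $\Pi$ be the orthogonal projector in $\mathbb R^n$ onto the span of the constant vector and the labeled values of the entries of $XX^\top$ and $Xf(Z)$. It depends only on the features and has rank at most $p=d^2+d+1$.

Let $\Psi$ and $\mathbf U$ be the $n\times d$ matrices with rows $\psi_i(t)^\top$ and $e_iX_i^\top$. Conditional independence of the errors gives

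$$
E\big(n^{-1}\|\Pi\mathbf U\|_F^2\mid Z_1,\dots,Z_n\big)=\frac1n\sum_i\Pi_{ii}\|X_i\|^2\operatorname{Var}(Y_i\mid Z_i)\le\frac pn\max_i\|X_i\|^2\operatorname{Var}(Y_i\mid Z_i).
$$

The right side does not involve $f$. It is $o_p(1)$ because the variables in the maximum are iid and integrable. The triangle inequality now gives, uniformly in $v$,

$$
n^{-1/2}\|\Pi\Psi v\|\le(v^\top V_1v)^{1/2}+o_p(1)\|v\| .
$$

For every $w$, the centered labeled values of $w^\top h(t)$ form a vector in the range of $\Pi$. Therefore

$$
|v^\top Rw|\le n^{-1/2}\|\Pi\Psi v\|\,(w^\top C_Lw)^{1/2}.
$$

Since $C_L\preceq D$ and $V\to_pV_*$, the first claim holds with $\gamma^2=\|V_*^{-1/2}V_1V_*^{-1/2}\|$. This is less than one because $V_0\succ0$, and it is zero under (C2). Finally, $2|v^\top Rw|\le\gamma_n(v^\top Vv+w^\top D'w)$ proves (S1.2). ∎

**Lemma S1.5 (Change of weight).** *In linear regression with $A$ invertible, let $\theta'$ and $\theta''$ minimize the criteria $Q'$ and $Q''$ with positive definite covariances $\mathsf S'$ and $\mathsf S''$. Suppose $\mathsf S'_{11}=V$ and $(1-\epsilon)\mathsf S'\preceq\mathsf S''\preceq(1+\epsilon)\mathsf S'$, where $\epsilon<1$. Then*

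$$
\|V^{-1/2}A(\theta''-\theta')\|^2\le\frac{2\epsilon}{1-\epsilon}\,Q'(\theta').
$$

*Proof.* We have

$$
Q'(\theta'')\le(1+\epsilon)Q''(\theta'')\le(1+\epsilon)Q''(\theta')\le\frac{1+\epsilon}{1-\epsilon}Q'(\theta').
$$

By the normal equations, $Q'(\theta'')-Q'(\theta')$ equals the squared $(\mathsf S')^{-1}$-norm of $\widehat g(\theta'')-\widehat g(\theta')$. The block inequality (S0), applied to this vector, bounds that norm below by $\|V^{-1/2}A(\theta''-\theta')\|^2$. ∎

## S2 Lower bounds

### S2.1 The adverse predictors

Assume (C3), and fix $0<\tau\le1/(4d)$ and $L>0$. Choose $x_n$ with $P(\|X\|\ge x_n)=1/n$. Partition $\{\|X\|\ge x_n\}$ into at most $4d$ cells according to three features:

- the first index $j$ that maximizes $|X_j|$;
- the sign of $X_j$;
- whether $b(X^\top\beta)\le1/2$.

One cell has probability at least $1/(4dn)$. The law of $X$ has no atoms, so this cell contains a set $E_n$ of probability $\tau/n$. Let $\omega=1$ if $b(X^\top\beta)\le1/2$ on the cell, and $\omega=-1$ otherwise. Define

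$$
f_n=b(X^\top\beta)+\frac{\omega L}{\|X\|}\mathbf 1_{E_n},\qquad \xi=h(\beta)=-\omega L\frac{X}{\|X\|}\mathbf 1_{E_n}. \tag{S2.1}
$$

Then $(E\|\xi\|^q)^{1/q}\le Ln^{-1/q}$. In the logistic model, $f_n$ takes values in $[0,1]$ whenever $L\le x_n/2$.

For $v\ne0$, the variable $v^\top\xi$ is zero off $E_n$ and almost surely nonzero on it. Hence $\operatorname{Cov}(\xi)\succ0$. Under correct specification, $\xi$ is uncorrelated with $\psi(\beta)$, so the population moment covariance is positive definite.

Let $\mathcal E_n$ be the event that no labeled covariate falls in $E_n$. It has probability at least $1-\tau$, and on it $m_2(\beta)=P_U\xi$.

Suppose now that $N/n\to\infty$. The unlabeled count in $E_n$ is binomial with mean $\tau N/n\to\infty$, so $P_U\mathbf 1_{E_n}=(\tau/n)\{1+o_p(1)\}$. On $E_n$, the coordinate $\xi_j$ has constant sign and magnitude at least $L/\sqrt d$. Thus, with probability tending to one,

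$$
\frac{\tau L}{2\sqrt d\,n}\le\|P_U\xi\|\le\frac{2\tau L}{n},\qquad P_U\|\xi\|^2\le\frac{2\tau L^2}{n}. \tag{S2.2}
$$

### S2.2 Amplification at stationary points

**Proposition S2.1 (No stationary point near the truth).** *Assume either (C1)–(C3) or the logistic conditions of Theorem 4.1. Use (S2.1) with $L\to\infty$ and $L^2\le N/n$. In the logistic case, require also $L\le x_n/2$. Fix $C_0<\infty$.*

*There is $c>0$ such that the following holds with probability at least $1-2\tau-o(1)$. For every $\mathsf S'\succ0$ with $\|\mathsf S'-\mathsf S\|\le C_0\|D\|$, the criterion $\widehat g^\top(\mathsf S')^{-1}\widehat g$ has no stationary point within distance $cL/\sqrt n$ of $\beta$.*

*Proof.* Let $\mathcal B=\{\theta:\|\theta-\beta\|\le L/\sqrt n\}$. All stochastic orders below hold on $\mathcal E_n$, uniformly over $\theta\in\mathcal B$ and over the allowed matrices $\mathsf S'$.

*Step 1: Jacobians.* With $A_*=E\{b'(X^\top\beta)XX^\top\}\succ0$, we claim that

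$$
A(\theta)=A_*+o_p(1),\qquad B(\theta)=B(\beta)+o_p(n^{-1/2}). \tag{S2.3}
$$

This is immediate in the linear case. In the logistic case, $x_n^6/n\le E\|X\|^6$, so the radius of $\mathcal B$ is $O(n^{-1/3})$. The first claim follows because $b''$ is bounded.

For the second claim, expand $b'(X^\top\theta)$ to first order around $X^\top\beta$. The central limit theorem applies to $b''(X^\top\beta)X^{\otimes3}$, and $b'''$ is bounded. Hence

$$
\|B(\theta)-B(\beta)\|\le O_p(n^{-1/2})\|\theta-\beta\|+O_p(1)\|\theta-\beta\|^2=o_p(n^{-1/2}).
$$

*Step 2: covariance blocks.* Write $h(t)=h^\circ+\xi$, where

$$
h^\circ=X\{b(X^\top t)-b(X^\top\beta)\},\qquad \|h^\circ\|\le\|X\|^2\|t-\beta\| .
$$

On $\mathcal E_n$, $C_L=\operatorname{Cov}_L(h^\circ)=O_p(1/n)$. By (S2.2) and $\rho L^2\le1$,

$$
\rho\|C_U\|\le2\rho P_U\|h^\circ\|^2+2\rho P_U\|\xi\|^2=O_p(1/n).
$$

Since $\eta\le1/n$, it follows that $\|D\|=O_p(1/n)$.

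Next, $\psi(t)=\psi(\beta)+h^\circ$, so $R=\operatorname{Cov}_L\{\psi(\beta),h^\circ\}+C_L$. The vector $h^\circ$ equals $b'(X^\top\beta)XX^\top(t-\beta)$, plus a remainder of norm at most $\|X\|^3\|t-\beta\|^2$ in the logistic case. That remainder contributes $O_p(1/n)$ to $R$. Because $E\{\psi(\beta)\mid Z\}=0$, the empirical covariance of $\psi(\beta)$ with each entry of $b'(X^\top\beta)XX^\top$ is $o_p(1)$. Therefore $R=o_p(n^{-1/2})$, and

$$
\mathsf S'_{11}=V_*+o_p(1),\qquad \mathsf S'_{12}=o_p(n^{-1/2}),\qquad \mathsf S'_{22}=O_p(1/n). \tag{S2.4}
$$

*Step 3: stationarity.* Let $\theta\in\mathcal B$ be stationary, and let $w_1,w_2$ be the blocks of $(\mathsf S')^{-1}\widehat g(\theta)$. The first-order condition is $A(\theta)w_1+B(\theta)w_2=0$. Eliminating $w_1$ gives

$$
m_1(\theta)=\{\mathsf S'_{12}-\mathsf S'_{11}A(\theta)^{-1}B(\theta)\}w_2,\qquad
m_2(\theta)=\{\mathsf S'_{22}-\mathsf S'_{21}A(\theta)^{-1}B(\theta)\}w_2 .
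$$

By (S2.3) and (S2.4), the first matrix in braces equals $-V_*A_*^{-1}B(\beta)+o_p(n^{-1/2})$. By Lemma S1.3, its inverse exists with probability tending to one and is $O_p(n^{1/2})$. The second matrix is $O_p(1/n)$. Consequently,

$$
\|m_2(\theta)\|\le O_p(n^{-1/2})\,\|m_1(\theta)\|. \tag{S2.5}
$$

*Step 4: conclusion.* Integrating the Jacobians from $\beta$ to $\theta$ gives

$$
\|m_1(\theta)\|\le O_p(1)\,(n^{-1/2}+\|\theta-\beta\|),\qquad \|m_2(\theta)-P_U\xi\|\le O_p(n^{-1/2})\|\theta-\beta\| .
$$

Combine these bounds with (S2.5) and the lower bound in (S2.2). On $\mathcal E_n$, outside an event of vanishing probability, we obtain

$$
L\le\Xi_n\,(1+\sqrt n\|\theta-\beta\|),
$$

where $\Xi_n=O_p(1)$ depends on neither $\theta$ nor $\mathsf S'$. Choose $C\ge1$ with $\limsup P(\Xi_n>C)\le\tau$. When $\Xi_n\le C$ and $L>2C$, every stationary point in $\mathcal B$ satisfies $\sqrt n\|\theta-\beta\|>L/(2C)$. This proves the claim with $c=1/(2C)$. ∎

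**Proof of Theorems 3.1(b) and 4.1.** If $K\in\mathcal K_\Lambda$, the lower right block of (2.1) gives $-D\preceq K\preceq(\Lambda-1)D$. Hence

$$
\|\mathsf S_K-\mathsf S\|=2\|K\|\le2\Lambda\|D\| .
$$

Apply Proposition S2.1 with $C_0=2\Lambda$, $L=L_n$ and $\tau=\min\{\varepsilon/2,1/(4d)\}$. In the linear case, $L_n\le\delta_nn^{1/q}$ ensures that $f_n\in\mathcal F_q(\delta_n)$, and each $\widehat\theta_K$ is stationary. In the logistic case, unboundedness of $X$ gives $x_n\to\infty$, and hence $L_n\to\infty$.

For the "only if" statement in Theorem 3.1, apply the same argument along a subsequence on which $L_n\to\infty$. ∎

### S2.3 Proof of Proposition 4.2

With probability at least $1-\tau$, no labeled $Z$ lies in $[0,\tau/n]$. On that event,

$$
R=\tfrac14\operatorname{Cov}_L(Y,r)=\tfrac14+o_p(1),\qquad C_L\le\tfrac1{16}.
$$

Let $e_n=f_n-r/4$. Concentration of the unlabeled binomial count gives

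$$
\rho P_Ue_n^2=\tfrac1{16}+o_p(1),\qquad P_Ue_n=\frac{\sqrt{\tau N}}{4n}\{1+o_p(1)\}.
$$

Since $\rho\to0$, we have $\rho C_U\le\rho P_Uf_n^2=1/16+o_p(1)$. Thus $D\le1/8+o_p(1)$, and $R>D$ outside an event of vanishing probability.

The auxiliary moment does not depend on $\theta$ and equals $m_2=-P_Ue_n+O_p(n^{-1/2})$. For any $K$ with $\mathsf S_K\succ0$, minimizing (2.1) gives

$$
\widehat\theta_K=P_LY-\frac{R+K}{D+K}\,m_2 .
$$

Positive definiteness implies $D+K>0$, so the ratio exceeds one whenever $R>D$. Also $P_LY=O_p(n^{-1/2})$ and $n^{-1/2}=o(\sqrt N/n)$. Therefore

$$
\widehat\theta_K\ge\frac{\sqrt{\tau N}}{4n}\{1+o_p(1)\},
$$

simultaneously for all such $K$. ∎

### S2.4 Proof of Proposition 4.3

Use (S2.1) with $\tau=\min\{\varepsilon,1/(4d)\}$ and $L=aL_n'$, where the constant $a\in(0,1)$ is chosen below. Then $f_n\in\mathcal F_q(\delta_n)$ and $\rho L\le a$. Put $u=\sqrt{L/n}$, so that $u\le1$ and $n^{-1/2}=o(u)$.

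For each fixed $a$, the following inequalities hold on $\mathcal E_n$ outside an event of vanishing probability. The positive constants $c_1,C_1,C_2$ do not depend on $a$.

*Points near the truth.* Let $\|\theta-\beta\|^2\le au^2$. Since $h(\theta)=XX^\top(\theta-\beta)+\xi$, (S2.2) shows that the auxiliary block $D(\theta)$ of $\mathsf S(\theta)$ satisfies

$$
\|D(\theta)\|\le(P_L\|X\|^4+2P_U\|X\|^4)\,au^2+2\rho P_U\|\xi\|^2+\eta\le C_1au^2 .
$$

Moreover,

$$
\|m_2(\theta)\|\ge\|P_U\xi\|-\|B\|u\ge\frac{\tau u^2}{3\sqrt d}.
$$

By (S0), throughout this ball,

$$
Q_{\rm cu}(\theta)\ge\frac{\tau^2u^2}{9dC_1a}. \tag{S2.6}
$$

*A better point.* Let $\theta'$ be obtained from $\beta$ by adding $u$ to its last coordinate. Then

$$
\|m_1(\theta')\|\le2\|\Sigma\|u,\qquad \|m_2(\theta')\|\le2\tau u^2+\|B\|u\le u^2 .
$$

By (C2), the vectors $\psi(\beta)$ and $XX_d$ are uncorrelated. By (C3), $\operatorname{Cov}(XX_d)\succ0$, because $(v^\top x)x_d$ is a nonconstant polynomial in the continuous coordinates for every $v\ne0$. Their joint covariance is therefore positive definite. The quadratic form of $\mathsf S(\theta')$ at $(v,w)$ is at least

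$$
\operatorname{Var}_L\{v^\top\psi(\beta)+u(v-w)^\top XX_d\}\ \ge\ c_1(\|v\|^2+u^2\|v-w\|^2)\ \ge\ \frac{c_1}3(\|v\|^2+u^2\|w\|^2).
$$

It follows that

$$
Q_{\rm cu}(\theta')\le\frac3{c_1}\big\{\|m_1(\theta')\|^2+u^{-2}\|m_2(\theta')\|^2\big\}\le C_2u^2 .
$$

Choose $a<\tau^2/(9dC_1C_2)$. By (S2.6), no global minimizer lies within distance $\sqrt a\,u=a\sqrt{L_n'/n}$ of $\beta$. ∎

## S3 Upper bounds

In this section, put $m=m_2(t)$, $\xi=h(\beta)$ and $\Delta=(P_U-P_L)\xi$. Then

$$
m_1(\theta)=A(\theta-t),\qquad m_2(\theta)=m+B(\theta-t),\qquad m=\Delta+B(t-\beta)=\Delta+O_p(1/n). \tag{S3.1}
$$

### S3.1 Proof of Theorem 3.1(a)

Let $Q^\circ=m_1^\top V^{-1}m_1+m_2^\top D^{-1}m_2$. By (S1.2) and the definition of $\mathcal K_\Lambda$, with probability tending to one, every $K\in\mathcal K_\Lambda$ satisfies

$$
\|V^{-1/2}A(\widehat\theta_K-t)\|^2\le Q^\circ(\widehat\theta_K)\le2\Lambda\min Q_K\le\frac{2\Lambda^2}{1-\gamma_n}\min Q^\circ .
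$$

Lemma S1.4 gives $(1-\gamma_n)^{-1}=O_p(1)$. It therefore suffices to prove that $n\min Q^\circ=O_p(1+L_n^2)$.

Minimizing the quadratic $Q^\circ$ gives

$$
\min Q^\circ=m^\top(D+BA^{-1}VA^{-1}B)^{-1}m .
$$

Let $\Gamma=\operatorname{Cov}_L(\xi)+\rho\operatorname{Cov}_U(\xi)+I/n$. Since $\xi=h(t)-XX^\top(t-\beta)$,

$$
\Gamma\preceq2D+O_p(1/n)I\preceq O_p(1)\,(D+BA^{-1}VA^{-1}B),
$$

where the second step uses Lemma S1.3. Combining this with (S3.1) and $\Gamma\succeq I/n$ yields

$$
n\min Q^\circ\le O_p(1)\,(1+n\Delta^\top\Gamma^{-1}\Delta).
$$

Because $\rho\operatorname{Cov}_L(\xi)+\operatorname{Cov}_U(\xi)\preceq\rho^{-1}\Gamma$, Lemma S1.1 gives $n\Delta^\top\Gamma^{-1}\Delta=O_p(N/n)$. When $\delta_n<\infty$, Lemma S1.2 bounds the same quantity by $O_p(1+\delta_n^2n^{2/q})$. Taking the smaller bound completes the proof. ∎

### S3.2 Proof of Corollary 3.2

By (S3.1), $\widehat\theta^P_\ell-t=-\ell(A+\ell B)^{-1}m$, and $A+\ell B\to_p\Sigma$ uniformly over $\ell\in[0,1]$. On $\mathcal F_q(1)$ we have $E\|\Delta\|^2\le2/n$, which proves the root-$n$ bound. The remaining statements are Theorem 3.1 with $\delta_n=1$.

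For the predictors (S2.1), $E\|\Delta\|\le2\tau L_n/n$. This gives the comparison stated after the corollary. ∎

### S3.3 Proof of Theorem 5.1

The positive part of a symmetric matrix dominates both that matrix and zero. Hence

$$
D_+\succeq D\succeq C_L+\rho C_U,\qquad D_+\succeq D+C_U-C_L\succeq(1+\rho)C_U .
$$

Averaging these inequalities with weights $\rho$ and $1-\rho$ gives

$$
D_+\succeq\rho C_L+C_U . \tag{S3.2}
$$

The right side is exactly the normalization in Lemma S1.1. Put $J=n\,m^\top D_+^{-1}m$.

*Part (a).* Apply Lemma S1.1 to the vector $\phi$ that stacks the entries of $XX^\top$ and $Xf(Z)$. There is a matrix $F$, depending on $t$ but common to all units, such that $h(t)=F\phi$. Multiply (S1.1) by $F$ on the left and $F^\top$ on the right, and use (S3.2). On the event $T<M$, this gives

$$
J\le\frac{T}{1-T/M}=O_p(1).
$$

By (S0) and (S1.2),

$$
\|V^{-1/2}A(\widehat\theta_+-t)\|^2\le Q_+(\widehat\theta_+)\le Q_+(t)\le\frac{J}{n(1-\gamma_n)}=O_p(1/n). \tag{S3.3}
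$$

Since $t-\beta=O_p(n^{-1/2})$, this proves (a).

*Part (b).* It suffices to prove the bound along an arbitrary sequence of predictors and unlabeled sizes. Let $\widetilde\theta$ minimize the criterion with covariance $\operatorname{diag}(V,D_+)$. The minimum of that criterion is at most $J/n$. Here $\gamma_n=o_p(1)$, so (S1.2) and Lemma S1.5 give $\widehat\theta_+-\widetilde\theta=o_p(n^{-1/2})$.

With $W=D_+^{-1/2}BA^{-1}V^{1/2}$, the normal equations are

$$
V^{-1/2}A(\widetilde\theta-t)=-(I+W^\top W)^{-1}W^\top D_+^{-1/2}m .
$$

The singular values of $(I+W^\top W)^{-1}W^\top$ have the form $s/(1+s^2)$ and are at most $1/2$. Since $AV^{-1}A\to_p\Sigma/\sigma^2$,

$$
\sqrt n\|\widehat\theta_+-\beta\|_\Sigma\le\sqrt n\|t-\beta\|_\Sigma+\frac\sigma2\sqrt J+o_p(1). \tag{S3.4}
$$

Let $T(\theta)$ be the statistic of Lemma S1.1 for the $d$-vector $h(\theta)$. It is a function of $\theta$ and the features. For each fixed $\theta$, its mean is at most $dM/(M-1)$.

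Given all features, $t\sim N(\beta,\sigma^2A^{-1}/n)$ whenever $A$ is invertible. The total variation distance from this law to $N(\beta,\sigma^2\Sigma^{-1}/n)$ is a bounded continuous function of $A$ that vanishes at $\Sigma$ and does not depend on $n$. Let $t'$ have the latter law and be independent of the features. Replacing $t$ by $t'$ then changes their joint law with the features by $o(1)$ in total variation.

Since $ET(t')\le d+o(1)$, we obtain $T(t)=O_p(1)$. By (S1.1) and (S3.2), $J\le T(t)+o_p(1)$. The function $x\mapsto\min(x^2,C)$ is bounded, nondecreasing and uniformly continuous on $[0,\infty)$. Thus (S3.4) and Minkowski's inequality give

$$
E\min\{n\|\widehat\theta_+-\beta\|_\Sigma^2,C\}\le E\Big\{\sqrt n\|t'-\beta\|_\Sigma+\frac\sigma2\sqrt{T(t')}\Big\}^2+o(1)\le\Big(\sigma\sqrt d+\frac{\sigma\sqrt d}2\Big)^2+o(1).
$$

The last square equals $9d\sigma^2/4$.

*Part (c).* Now let $\phi$ stack the entries of $XX^\top,Xf^{(1)},\dots,Xf^{(k)}$. Its law is fixed and has finite second moments, and $h(t)=F\phi$ with $\|F\|=O_p(1)$.

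The vector $\phi-E\phi$ lies almost surely in the range of $\operatorname{Cov}(\phi)$. The law of large numbers on that range places both empirical covariances of $\phi$ between $\{1-o_p(1)\}\operatorname{Cov}(\phi)$ and $\{1+o_p(1)\}\operatorname{Cov}(\phi)$. Consequently, for some nonnegative $\epsilon_n=o_p(1)$,

$$
-\epsilon_nC_L\preceq C_U-C_L\preceq\epsilon_nC_L,\qquad \|C_L\|=O_p(1).
$$

It follows that $0\preceq D_+-D\preceq\epsilon_nD$. The quadratic form of the raw CC-PPI update satisfies

$$
|(v-w)^\top(C_U-C_L)(v-w)|\le2\epsilon_n(v^\top C_Lv+w^\top C_Lw)\le o_p(1)\,(v^\top Vv+w^\top Dw).
$$

By Lemma S1.4, clipping is therefore inactive with probability tending to one, and both $\mathsf S_+$ and the CC-PPI covariance lie between $\{1-o_p(1)\}\mathsf S$ and $\{1+o_p(1)\}\mathsf S$.

Finally, (S3.3) gives $\min Q_0\le\{1+o_p(1)\}Q_+(t)=O_p(1/n)$. Two applications of Lemma S1.5 with $\mathsf S'=\mathsf S$ show that $\widehat\theta_+$ and $\widehat\theta_{\rm CC}$ are each within $o_p(n^{-1/2})$ of $\widehat\theta_0$. ∎
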